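# Cross-Validation for Periodic Sequences Over the Full Range of Candidate Periods

Claude

*Autonomous unpublished manuscript*

Sun, Hart, and Genton (2012) studied the limit distribution of the leave-out-one-cycle cross-validation (CV) estimator of a fixed integer period, for independent Gaussian errors and $o(\sqrt n)$ candidate periods. We obtain the limit distribution when the candidates may extend to $n/2$, the whole range on which the criterion is defined. The errors may be any linear process with absolutely summable coefficients whose iid centered innovations are attracted to the normal law; a finite variance suffices. For iid mean-zero errors and a search range proportional to $n$, attraction to the normal law is also necessary for the estimator to be bounded in probability. For iid mean-zero errors with regularly varying tails of index between 1 and 2, it is bounded in probability exactly when the range is $o(n)$. Under the conditions of the limit theorem, we also find the exact exponential rate at which the limiting error probability falls with the period, and a sharp threshold for consistency when the period grows with $n$.

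KEY WORDS: Domain of attraction; Linear process; Maximal inequality; Model selection; Period; Virtual consistency.

## 1. INTRODUCTION

A series recorded at regular times often repeats a pattern whose length and shape are both unknown. We study the model

$$Y_t=\mu_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

in which the sequence $\mu_1,\mu_2,\dots$ has smallest period $p\ge1$ and the errors have mean zero. Sun, Hart, and Genton (2012), henceforth SHG, estimated $p$ by minimizing a CV criterion over the candidates $1,\dots,M_n$. Their main theorem describes the limit law of the minimizer $\hat p$. It shows that $\hat p$ is *virtually consistent*, meaning that $\limsup_n P(\hat p\ne p)$ tends to 0 as $p\to\infty$.

That theorem assumes independent, identically distributed (iid) Gaussian errors, a fixed period, and $M_n=o(\sqrt n)$. In practice SHG recommended taking $M_n$ as large as $n/2$, and they applied the method to serially correlated data. They remarked that asymptotic normality of averages should be an adequate substitute for Gaussian errors, and they reported simulations suggesting robustness to correlation.

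Later work has concentrated on estimators with a diverging penalty. Vogt and Linton (2014) allowed a smooth trend and mixing errors. They proved consistency of penalized least squares when $M_n$ grows more slowly than $n^{2/5}$ and the penalty grows sufficiently fast with $M_n$. Wang et al. (2022) treated covariates and robust losses, and Xu, Wood, and Zou (2025) treated observations in metric spaces. For nested models, limit laws of orders selected with a fixed penalty go back to Shibata (1976) and Woodroofe (1982). The general theory of CV over many models (Li 1987) uses higher moments of the errors. We know of no extension of the limit theorem of SHG beyond its original assumptions.

Our main result, Theorem 1, gives the limit law for every $M_n\to\infty$ with $M_n\le n/2$. The errors are a short-memory linear process with innovations in the domain of attraction of the normal law. The theorem also corrects the covariance structure stated by SHG. Under the same error conditions, Theorem 2 gives the exact rate of virtual consistency, and Theorem 4 treats periods that grow with $n$. For iid errors, Theorem 3 shows that the condition on the error law is necessary when $M_n$ is proportional to $n$. It also determines how far one may search when the tails are regularly varying with index between 1 and 2.

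The main difficulty is that, with two moments, Chebyshev's inequality bounds the chance that a large candidate $q$ wins only by a multiple of $1/q$, which is not summable. We overcome this with a maximal inequality for sparse quadratic forms. It rests on showing that, simultaneously for all large $q$, at most one pair of large errors is separated by a multiple of $q$.

Section 2 sets out the criterion and the assumptions, and Section 3 states the results for CV. Section 4 gives a consequence for penalized least squares with a trend. Section 5 lists what remains open, and the Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 The CV Criterion

We write $Y,\mu,\varepsilon$ for the vectors of the first $n$ terms, and $\|\cdot\|$ for the Euclidean norm. A *$q$-stack* is a residue class modulo $q$ in $\{1,\dots,n\}$. Let $k_q(t)$ be the size of the $q$-stack containing $t$. The CV criterion predicts each observation by the mean of the others in its stack. Every stack must therefore have at least two members, which means that $q\le n/2$.

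Let $P_q$ be the orthogonal projection that replaces each entry of a vector by its stack mean, and let $W_q$ be diagonal with entries $k_q(t)/\{k_q(t)-1\}$. The criterion of SHG is

$$\mathrm{CV}(q)=n^{-1}\|W_q(I-P_q)Y\|^2=n^{-1}Y'L_qY,\qquad L_q=W_q^2(I-P_q). \tag{2}$$

Here $W_q$ commutes with $P_q$, and $0\le L_q\le4I$. Throughout, $M_n\to\infty$, $M_n\le n/2$, and $\hat p$ is the smallest minimizer of (2) over $1\le q\le M_n$.

### 2.2 Assumptions on the Errors

We use two conditions.

**A1.** $\varepsilon_t=\sum_{j\in\mathbb Z}a_j\eta_{t-j}$, where $\sum|a_j|<\infty$, $\sum a_j^2=1$, and the $\eta_t$ are iid and nondegenerate with mean zero.

**A2.** The function $V(x)=E\{\eta_1^2\,1(|\eta_1|\le x)\}$ is slowly varying at infinity.

Condition A1 covers iid errors and stationary autoregressive moving average errors. Condition A2 is equivalent to $\eta_1$ lying in the domain of attraction of the normal law (Feller 1971, sec. XVII.5).

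Under A2, choose $b_n\to\infty$ with $nV(b_n)/b_n^2\to1$, and put $\sigma_n^2=b_n^2/n$. If the variance $\sigma^2$ is finite, we take $\sigma_n=\sigma$. In all cases $\sigma_n^2$ is bounded away from zero and is $o(n)$. The normalized spectral density

$$f(\omega)=\Big|\sum_j a_j\exp(2\pi \mathrm{i}j\omega)\Big|^2$$

is continuous and satisfies $\int_0^1f=1$. For iid errors, $f\equiv1$.

## 3. ASYMPTOTIC PROPERTIES OF THE CV METHOD

For rational $\omega\in[0,1/2]$, let $X_\omega$ be independent random variables, distributed as $\chi_1^2$ if $\omega\in\{0,1/2\}$ and as $\chi_2^2/2$ otherwise. Put $X_{1-\omega}=X_\omega$, and define

$$T_q=\sum_{j=0}^{q-1}f(j/q)X_{j/q},\qquad J_p=\operatorname*{argmin}_{m\ge1}\,(2mp-T_{mp}). \tag{3}$$

**Theorem 1.** *Suppose that model (1) holds with a fixed sequence of smallest period $p$, and assume A1 and A2. Then $J_p$ almost surely exists and is unique. For every sequence $M_n\to\infty$ with $M_n\le n/2$, the estimator $\hat p$ converges in distribution to $pJ_p$. In particular,*

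$$P(\hat p\text{ is not a multiple of }p)\to0,\qquad P(\hat p=mp)\to P(J_p=m),\quad m=1,2,\dots.$$

The limit does not depend on $M_n$ or on the law of the innovations. Thus searching to $n/2$ costs nothing asymptotically.

For iid errors, grouping the frequencies by their reduced denominators represents $T_q$ as a sum of independent variables $\chi^2_{\varphi(d)}$, one for each divisor $d$ of $q$, where $\varphi$ is Euler's function. This is the decomposition of periodic sequences into Ramanujan subspaces (Vaidyanathan 2014).

SHG expressed their limit through standardized stack means $Z_{m,i}$ for the candidates $mp$. Their condition C2 sets the nonzero correlations between $Z_{m,i}$ and $Z_{r,j}$ equal to $1/\sqrt{mr}$. Two intersecting stacks share about $n/\{p\operatorname{lcm}(m,r)\}$ points, so the correct value is $\gcd(m,r)/\sqrt{mr}$. The printed value cannot hold: it forces $Z_{1,1}=(Z_{2,1}+Z_{2,p+1})/\sqrt2$, and so makes $\operatorname{corr}(Z_{1,1},Z_{4,1})$ equal to both $1/4$ and $1/2$. After this correction their limit agrees with (3) for $f\equiv1$. Their conclusion of virtual consistency is unaffected.

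We next determine how fast $\tau(p)=P(J_p=1)$ approaches 1. Put $\theta^*=1/(2\max f)$ and

$$\rho(f)=\sup_{0\le\theta<\theta^*}\Big[2\theta+\frac12\int_0^1\log\{1-2\theta f(\omega)\}\,d\omega\Big].$$

**Theorem 2.** *For every $f$ arising from A1,*

$$\lim_{p\to\infty}p^{-1}\log\{1-\tau(p)\}=-\rho(f),\qquad 0<\rho(f)\le\frac{1-\log2}{2},$$

*and the upper bound is attained only when $f\equiv1$. In that case, for every $p\geq 1$,*

$$0\le1-\tau(p)-P(\chi_p^2>2p)\le\frac{(2/e)^p}{1-(2/e)^{p/2}}, \tag{4}$$

*and $1-\tau(p)\sim(2/e)^{p/2}/\sqrt{\pi p}$ as $p\to\infty$.*

Within A1 and A2, serial correlation therefore always slows virtual consistency but never destroys it. For $p=16$ we have $P(\chi_p^2>2p)=0.0100$, in agreement with the value $\tau(16)=0.990$ simulated by SHG. The rate has the form familiar from large deviations of Gaussian quadratic forms (Bercu, Gamboa, and Rouault 1997; Bryc and Dembo 1997), and our proof uses the tilting argument of that literature.

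The next result describes what happens when A2 fails.

**Theorem 3.** *Suppose that model (1) holds with a fixed sequence of smallest period $p$, and that the errors $\varepsilon_t=\eta_t$ are iid and nondegenerate with mean zero.*

*(a) If A2 fails and $\liminf M_n/n>0$, there is a $c>0$, not depending on $p$ or $\mu$, such that $\limsup_nP(\hat p>cn)\ge c$.*

*(b) Suppose that $P(|\varepsilon_1|>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. If $\limsup M_n/n>0$, the conclusion of (a) holds. If $M_n=o(n)$, then $\hat p=O_p(1)$, the probability that $\hat p$ is not a multiple of $p$ tends to 0, and $\limsup_nP(\hat p\ne p)\le r(p)$. Here $r$ depends only on the error law, and $r(p)\to0$ as $p\to\infty$.*

For iid mean-zero errors and $\liminf M_n/n>0$, Theorems 1–3 show that three properties are equivalent: condition A2, boundedness of $\hat p$ in probability, and virtual consistency. The same condition characterizes asymptotic standard normality of Student's statistic (Giné, Götze, and Mason 1997).

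Finally, we let the period $p=p_n$ and the sequence $\mu$ depend on $n$. Define

$$\Delta_q=\mu'L_q\mu,\qquad d_q=\sum_{t=1}^n\frac1{k_q(t)-1},\qquad R_n(q)=\Delta_q+\sigma_n^2d_q.$$

For iid errors with finite variance, $R_n(q)=n[E\{\mathrm{CV}(q)\}-\sigma^2]$. Let

$$\Gamma_n=\min\{R_n(q)/R_n(p_n):q\le M_n,\ q\text{ not a multiple of }p_n\}.$$

**Theorem 4.** *Assume A1 and A2. Let $p_n\to\infty$ with $p_n\le M_n\le n/2$, and for each $n$ let $\mu$ be any sequence with smallest period $p_n$. Then $P(\hat p\in\{2p_n,3p_n,\dots\})\to0$. Moreover, $P(\hat p=p_n)\to1$ if $\liminf\Gamma_n>1$, and $P(\hat p=p_n)\to0$ if $\limsup\Gamma_n<1$.*

For growing periods, then, CV is fully consistent above an explicit threshold and fails below it. A simple sufficient condition involves

$$\kappa=\min_{0<h<p}\ p^{-1}\sum_{t=1}^p(\mu_{t+h}-\mu_t)^2, \tag{5}$$

which is positive because $p$ is the smallest period. Lemma 2 below and the bound $d_p\le2p$ give $\Gamma_n\ge n\kappa/(32p_n\sigma_n^2)$. Hence two observed cycles are enough if $\kappa/\sigma_n^2$ stays above a sufficiently large constant.

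## 4. PENALIZED LEAST SQUARES WITH A TREND

The same maximal inequality applies to the estimator of Vogt and Linton (2014). Let $\tilde p$ minimize $\|(I-P_q)Y\|^2+\lambda_nq$ over $1\le q\le M_n$.

**Theorem 5.** *Suppose that $Y_t=\mu_t+\psi(t/n)+\varepsilon_t$, where $\mu$ is fixed with smallest period $p$, the function $\psi$ has bounded variation on $[0,1]$, and A1 and A2 hold. If $\lambda_n/\sigma_n^2\to\infty$ and $\lambda_n=o(n)$, then $P(\tilde p=p)\to1$ for every $M_n\to\infty$ with $M_n\le n/2$.*

For linear process errors, this extends the range from below $n^{2/5}$ to $n/2$ and removes the link between the penalty and the range. With finite variance, the penalty may diverge arbitrarily slowly. The mixing errors of Vogt and Linton need not be linear, so neither class of errors contains the other.

## 5. CONCLUDING REMARKS

Under A1 and A2, the CV estimator has the same limit law over every diverging search range on which it is defined. For iid errors and the full range, A2 cannot be weakened.

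Several cases are left open. We have proved necessity of A2 only for iid errors, and have not treated long-memory or nonlinear error processes. Theorem 3(b) does not identify a limit law, and Theorem 4 does not cover the boundary $\Gamma_n\to1$.

## APPENDIX: PROOFS OF THEOREMS 1–5

The letter $C$ denotes a constant that may change from line to line. We use the following consequence of Bennett's (1962) bound. If the $Z_t$ are independent and centered with $|Z_t|\le b$, then

$$\log E\exp\Big(\theta\sum Z_t\Big)\le b^{-2}\exp(\theta b)\sum EZ_t^2,\qquad\theta>0. \tag{A.1}$$

The first lemma is the maximal inequality. Its guiding idea, that one large term may occur but two are unlikely, is familiar for sums from Hoffmann-Jørgensen (1974).

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$, $N\le2n$, be iid and centered, with $|\xi_t|\le\beta\le1$ and $E\xi_t^2\le2/n$. Let $q$ range over a finite set of integers, all at least $Q\ge1$. The following hold with an absolute constant $C$.*

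*(a) If each matrix $A_q$ has zero diagonal, entries in $[-1,1]$, and at most $n/q$ nonzero entries in each row and column, then*

$$E\max_q|\xi'A_q\xi|\le C(\beta^2+Q^{-1/20}).$$

*(b) If $Q\ge2$ and the vectors $c_q$ satisfy $\|c_q\|_\infty\le1$ and $\|c_q\|^2\le n/q$, then*

$$E\max_q|c_q'\xi|\le C(\beta+Q^{-1/4}).$$

*Proof.* (a) Replace $A_q$ by its symmetric part. Its nonzero entries define a graph on $N$ vertices with degrees at most $2n/q$. A graph with $v\le4$ vertices and $c$ components can be embedded in it in at most

$$N^c(2n/q)^{v-c}\le Cn^vq^{-(v-c)} \tag{A.2}$$

ways. For the given $q$, put $\lambda=q^{-1/10}$ and

$$g_t=\xi_t1(|\xi_t|>\lambda),\quad m=Eg_t,\quad w_t=g_t-m,\quad u_t=\xi_t-w_t,\quad y_t=\xi_t+w_t.$$

Since $E\xi_t=0$, we have $|m|\le\min\{\lambda,2/(n\lambda)\}$. The pairs $(u_t,y_t)$ are iid and centered, with $|u_t|\le2\lambda$, $|y_t|\le3$, and second moments at most $8/n$. Also,

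$$\xi'A_q\xi=u'A_qy+(w'A_qw-g'A_qg)+g'A_qg.$$

We bound the three terms in turn.

*First term.* Expand $E(u'A_qy)^4$ as a sum over four edges. A summand vanishes if some vertex occurs only once. Each vertex that occurs at least twice contributes a factor of at most $C/n$ in absolute value. By (A.2), the summands whose graph has $v$ vertices and $c$ components total at most $Cq^{-(v-c)}$.

There are no loops, so $v-c\ge2$ unless all four edges join the same two vertices. In that case both vertices occur four times, and one of them carries at least two factors $u_t$. This improves its contribution to $C\lambda^2/n$. Therefore

$$E(u'A_qy)^4\le C(q^{-2}+\lambda^2q^{-1})\le Cq^{-6/5}.$$

Summing over $q$ and taking the fourth root gives $E\max_q|u'A_qy|\le CQ^{-1/20}$.

*Second term.* Since $\|g\|_1\le\|\xi\|^2/\lambda$,

$$|w'A_qw-g'A_qg|\le\frac{2n}{q}\big(2|m|\,\|g\|_1+Nm^2\big)\le Cq^{-4/5}(1+\|\xi\|^2).$$

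As $E\|\xi\|^2\le4$, the expected maximum is at most $CQ^{-4/5}$.

*Third term.* Let $N_q$ count the edges whose two endpoints both satisfy $|\xi_t|>\lambda$. Then $|g'A_qg|\le2\beta^2N_q$. Two distinct edges form a graph with $(v,c)=(3,1)$ or $(4,2)$, and $P(|\xi_t|>\lambda)\le2/(n\lambda^2)$. Thus (A.2) gives

$$E\{N_q(N_q-1)\}\le Cq^{-2}\lambda^{-8}=Cq^{-6/5}.$$

Since $\max_qN_q\le1+\sum_qN_q(N_q-1)$, the expected maximum of the third term is at most $C\beta^2$.

(b) Apply (A.1) with $b=\max(\beta,Q^{-1/4})$ and $\theta=(\log q)/(2b)$. This gives

$$\log E\exp(\pm\theta c_q'\xi)\le2b^{-2}q^{-1/2}\le2.$$

Hence $P(|c_q'\xi|>sb)\le2e^2q^{-s/2}$. Sum over $q\ge2$ and integrate over $s\ge4$. ∎

The next lemma concerns the signal. Part (a) is of the type known for exponential sums with few terms (Borwein and Erdélyi 2000), and part (b) is a quantitative form of Lemma 1 of SHG.

**Lemma 2.** *Let $p,q\le n/2$ and $v=(I-P_q)\mu$.*

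*(a) $\|v\|_\infty\le9\{(p+q)/n\}^{1/2}\|v\|$.*

*(b) If $q$ is not a multiple of $p$, then $\Delta_q\ge\|v\|^2\ge n\kappa/16$.*

*Proof.* (a) The claim is trivial if $p+q>n/4$, so suppose otherwise. By reflection we may consider only $t\le(n+1)/2$. The vector $v$ is the sum of a $p$-periodic and a $q$-periodic vector. Hence

$$v_t=v_{t+jp}+v_{t+lq}-v_{t+jp+lq},\qquad1\le j\le\lfloor n/(4p)\rfloor,\quad1\le l\le\lfloor n/(4q)\rfloor.$$

There are at least $n/(8p)$ values of $j$ and $n/(8q)$ values of $l$. Average over both indices and apply the Cauchy–Schwarz inequality. Each of the three averages is at most $\{8(p+q)/n\}^{1/2}\|v\|$ in absolute value.

(b) We have $\Delta_q=\|W_qv\|^2\ge\|v\|^2$. Also $v_{t+q}-v_t=\mu_{t+q}-\mu_t$, so

$$4\|v\|^2\ge\sum_{t=1}^{n-q}(\mu_{t+q}-\mu_t)^2\ge\Big\lfloor\frac n{2p}\Big\rfloor p\kappa\ge\frac{n\kappa}4.\qquad∎$$

We now record the structure of $L_q$. On a stack of size $k$, the matrix $L_q-I$ has diagonal entries $1/(k-1)$ and off-diagonal entries $-k/(k-1)^2$. Since $k\ge2$ and $k-1<n/q<k+1$,

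$$\frac qn\le\frac1{k-1}\le\frac{3q}n,\qquad L_q=I+D_q-\frac{6q}nB_q. \tag{A.3}$$

Here $D_q$ is diagonal with trace $d_q\in[q,2q]$. The matrix $B_q$ has zero diagonal and vanishes between different stacks. Its off-diagonal entries within a stack have a common value in $[0,1]$. We call any matrix with these properties *admissible* for $q$.

Let $\Phi_q(w)$ denote the sum of the squared $q$-stack sums of a vector $w$. Then $\Phi_q(w)=\|w\|^2+w'B_q^0w$, where $B_q^0$ is the admissible matrix whose common values are all 1. Finally, put $G_n(q)=n\mathrm{CV}(q)-\|\varepsilon\|^2$.

**Lemma 3.** *Assume A1 and A2.*

*(a) For each $\delta>0$ there are $Q$ and $n_0$, not depending on $p\le n/2$ or $\mu$, with the following property. For $n\ge n_0$, with probability at least $1-\delta$,*

$$|G_n(q)-R_n(q)|\le\delta\{R_n(q)+p\sigma_n^2\}\quad\text{for all }q\le n/2\text{ with }p+q\ge Q.$$

*(b) For fixed $p$ and $q$, $G_n(q)=\Delta_q+O_p(\sigma_n\Delta_q^{1/2})+O_p(\sigma_n^2)$.*

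*(c) $\max_{q\le n/2}\|P_q\varepsilon\|^2/q=O_p(\sigma_n^2)$.*

*Proof.* Slow variation of $V$ implies $xE\{|\eta_1|1(|\eta_1|>x)\}=o\{V(x)\}$ (Csörgő, Szyszkowicz, and Wang 2003, lemma 1). We may therefore choose $\beta_n\to0$ so slowly that the variables

$$\xi_t=b_n^{-1}\big[\eta_t1(|\eta_t|\le\beta_nb_n/2)-E\{\eta_t1(|\eta_t|\le\beta_nb_n/2)\}\big]$$

satisfy

$$|\xi_t|\le\beta_n,\qquad nE\xi_t^2\to1,\qquad nE|\eta_t/b_n-\xi_t|\to0.$$

Write $\tilde\varepsilon=\varepsilon/b_n=x+z$, where $x_t=\sum_ja_j\xi_{t-j}$. Then $E\|z\|_1\to0$. By (A.3),

$$G_n(q)-R_n(q)=(\varepsilon'D_q\varepsilon-\sigma_n^2d_q)-6q\sigma_n^2\,\tilde\varepsilon'B_q\tilde\varepsilon+2\mu'L_q\varepsilon. \tag{A.4}$$

*Step 1: the diagonal term.* Fix $s\in[0,1]$ and consider $\sum_{t\le ns}\xi_{t-i}\xi_{t-j}$. If $i\ne j$, its second moment is $O(1/n)$. If $i=j$, its mean tends to $s$ and its variance is $O(\beta_n^2)$. For large $n$ its $L^1$ norm is at most 2, for all $i$ and $j$.

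Dominated convergence over $(i,j)$ now gives $\sum_{t\le ns}x_t^2\to s$ in $L^1$. Since $\|z\|\le\|z\|_1$, the same convergence holds in probability for $\tilde\varepsilon$. By monotonicity in $s$,

$$\Omega_n=\max_{m\le n}\Big|\sum_{t\le m}(\tilde\varepsilon_t^2-1/n)\Big|=o_p(1). \tag{A.5}$$

The function $t\mapsto(n/q)/\{k_q(t)-1\}$ is bounded by 3. With $k=\lfloor n/q\rfloor$, it has at most $2k$ jumps, each of size $(n/q)/\{k(k-1)\}$. Its total variation is therefore at most 6. Summation by parts gives

$$|\varepsilon'D_q\varepsilon-\sigma_n^2d_q|\le9q\sigma_n^2\Omega_n\quad\text{for all }q\le n/2. \tag{A.6}$$

*Step 2: the off-diagonal term.* For any admissible matrices $B_q$,

$$x'B_qx=\sum_{i,j}a_ia_j\sum_{s,t}(B_q)_{st}\,\xi_{s-i}\xi_{t-j}.$$

For fixed $i$ and $j$, the inner sum is a quadratic form in at most $2n$ of the $\xi_t$. Its off-diagonal part satisfies the conditions of Lemma 1(a).

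A diagonal term requires $s-t=i-j$ to be a nonzero multiple of $q$. For $q\ge Q$, the diagonal part is thus at most $1(|i-j|\ge Q)\sum_{s\le n}\xi_{s-i}^2$. Hence, for large $n$ and every $Q\ge1$,

$$E\max_{q\ge Q}|x'B_qx|\le C\Big(\sum_j|a_j|\Big)^2(\beta_n^2+Q^{-1/20})+2\sum_{|i-j|\ge Q}|a_ia_j|. \tag{A.7}$$

Taking $Q=1$ and $B_q=B_q^0$ gives $\max_q\Phi_q(x)=O_p(1)$. Now $\|B_qx\|_\infty\le\Phi_q(x)^{1/2}+\|x\|$, so

$$\max_q|\tilde\varepsilon'B_q\tilde\varepsilon-x'B_qx|\le2\|z\|_1\max_q\|B_qx\|_\infty+\|z\|_1^2=o_p(1).$$

Together with (A.7), this shows that for every $\delta>0$,

$$\max_q|\tilde\varepsilon'B_q\tilde\varepsilon|=O_p(1),\qquad\lim_{Q\to\infty}\limsup_nP\Big(\max_{q\ge Q}|\tilde\varepsilon'B_q\tilde\varepsilon|>\delta\Big)=0. \tag{A.8}$$

In particular $\max_q\Phi_q(\tilde\varepsilon)=O_p(1)$. Every stack has at least $n/(2q)$ members, so $\|P_q\varepsilon\|^2\le2q\sigma_n^2\Phi_q(\tilde\varepsilon)$. This proves (c).

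*Step 3: the cross term.* Define

$$c_q=\frac1{36}\Big\{\frac n{(p+q)\Delta_q}\Big\}^{1/2}L_q\mu,$$

with $c_q=0$ if $\Delta_q=0$. Lemma 2(a) and $I\le W_q\le2I$ give $\|c_q\|_\infty\le1$ and $\|c_q\|^2\le n/(p+q)$. Moreover,

$$2|\mu'L_q\varepsilon|=72\sigma_n\{(p+q)\Delta_q\}^{1/2}|c_q'\tilde\varepsilon|\le36\{R_n(q)+p\sigma_n^2\}|c_q'\tilde\varepsilon|. \tag{A.9}$$

Apply Lemma 1(b), with $p+q$ as the index, to each shift of $\xi$. For $Q\ge2$ we obtain

$$E\max_{p+q\ge Q}|c_q'\tilde\varepsilon|\le C\sum_j|a_j|\,(\beta_n+Q^{-1/4})+E\|z\|_1. \tag{A.10}$$

Part (b) follows from (A.4), (A.6), (A.8), and (A.9)–(A.10) with $Q=2$.

For (a), recall that $(p+q)\sigma_n^2\le R_n(q)+p\sigma_n^2$. The first and third terms of (A.4) are controlled by (A.6) and (A.9)–(A.10). For the second term, note that if $p+q\ge Q$, then either $q\ge Q^{1/2}$ or $q\le Q^{-1/2}(p+q)$. Use the second statement of (A.8) in the former case and the first statement in the latter. None of these bounds depends on $p$ or $\mu$. ∎

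**Proof of Theorem 1.** We have $ET_q/q\to\int_0^1f=1$ and $E(T_q-ET_q)^4=O(q^2)$. By the Borel–Cantelli lemma, $T_q/q\to1$ almost surely, so the minimum in (3) is attained. The difference between two values of $2mp-T_{mp}$ is a nonzero constant plus a finite linear combination of independent continuous variables. Ties therefore have probability zero.

Let $q$ be a fixed multiple of $p$. Then $L_q\mu=0$, and

$$G_n(q)=\varepsilon'(W_q^2-I)\varepsilon-\|W_qP_q\varepsilon\|^2.$$

The diagonal entries of $W_q^2-I$ are $2q/n+O(n^{-2})$, and the stack sizes are $n/q+O(1)$. By (A.5) and Parseval's identity on the integers modulo $q$,

$$\frac{G_n(q)}{\sigma_n^2}=2q-q\Phi_q(\tilde\varepsilon)+o_p(1)=2q-\sum_{j=0}^{q-1}\Big|\sum_{t=1}^n\tilde\varepsilon_t\exp(2\pi\mathrm ijt/q)\Big|^2+o_p(1).$$

For each $\omega$,

$$\sum_{t=1}^n\tilde\varepsilon_t\exp(2\pi\mathrm it\omega)=\Big\{\sum_la_l\exp(2\pi\mathrm il\omega)\Big\}\sum_{t=1}^n\xi_t\exp(2\pi\mathrm it\omega)+o_p(1).$$

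Indeed, the remainder has $L^1$ norm at most $E\|z\|_1+C\sum_l|a_l|\min(1,|l|/n)^{1/2}$, which tends to 0.

Consider the Fourier sums of $\xi$ at finitely many distinct rational frequencies in $[0,1/2]$. By Lindeberg's theorem and orthogonality of the sines and cosines, their real and imaginary parts are asymptotically independent centered normal variables. The limiting variances are $1/2$, except at $0$ and $1/2$, where the sum is real with limiting variance 1. It follows that $G_n(q)/\sigma_n^2$ converges in distribution to $2q-T_q$, jointly over any finite set of multiples of $p$.

If $q$ is fixed and is not a multiple of $p$, then $\Delta_q/\sigma_n^2\to\infty$ by Lemma 2(b). By Lemma 3(b), $G_n(q)/\sigma_n^2\to\infty$ in probability. Thus, for each $K\ge p$, the minimizer of CV over $q\le K$ converges in distribution to $p$ times the minimizer of $2mp-T_{mp}$ over $m\le K/p$.

Finally, take $\delta\le1/2$ in Lemma 3(a). With probability at least $1-\delta$ for large $n$,

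$$G_n(q)/\sigma_n^2\ge(q-p)/2\quad\text{for all }Q\le q\le n/2.$$

Since $G_n(p)/\sigma_n^2=O_p(1)$, we conclude that $\hat p=O_p(1)$. Letting $K\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** Put $U_m=T_{mp}-T_p$. Apart from a null set, $J_p\ne1$ exactly when $U_m>2(m-1)p$ for some $m\ge2$. For $0\le\theta<\theta^*$, let $\Lambda(\theta)=-\frac12\int_0^1\log(1-2\theta f)$. Then

$$\log E\exp(\theta U_m)=-\frac12\sum_{0\le j<mp,\ m\nmid j}\log\Big\{1-2\theta f\Big(\frac j{mp}\Big)\Big\}=(m-1)p\{\Lambda(\theta)+o(1)\}$$

as $p\to\infty$. The error is uniform in $m\ge2$, because the sum is the difference of Riemann sums with $mp$ and $p$ points.

Since $\Lambda(0)=0$ and $\Lambda'(0)=1$, we have $\rho(f)>0$. Choose $\theta$ with $2\theta>\Lambda(\theta)$, apply Markov's inequality, and sum the geometric series in $m$. Optimizing over $\theta$ gives

$$\limsup_pp^{-1}\log\{1-\tau(p)\}\le-\rho(f).$$

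For the reverse bound, choose odd integers $j_p$ such that $\omega_p=j_p/(2p)\in(0,1/2)$ and $f(\omega_p)\to\max f$. Write $U_2=2f(\omega_p)X_{\omega_p}+U'$, where the two terms are independent. For $s\ge0$,

$$P\{2f(\omega_p)X_{\omega_p}>ps\}=\exp[-ps\{\theta^*+o(1)\}].$$

Fix $\theta\in[0,\theta^*)$ with $\Lambda'(\theta)\le2$. Under the law tilted by $\exp(\theta U')$, the mean of $U'/p$ tends to $\Lambda'(\theta)$ and its variance is $O(1/p)$. Hence, for $\delta>0$,

$$P\{|U'/p-\Lambda'(\theta)|\le\delta\}\ge\exp[-p\{\theta\Lambda'(\theta)-\Lambda(\theta)+\theta\delta+o(1)\}].$$

Take $s=2-\Lambda'(\theta)+\delta$, multiply the two probabilities, and let $\delta\to0$. This yields

$$\liminf_pp^{-1}\log P(U_2>2p)\ge-\rho(f)-(\theta^*-\theta)\{2-\Lambda'(\theta)\}.$$

If $\Lambda'(\theta)=2$ has a solution, the last term vanishes there. Otherwise $1\le\Lambda'<2$ throughout, and the last term tends to 0 as $\theta\uparrow\theta^*$. This proves the stated limit.

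Expanding the logarithm and using $\int f^k\ge1$ gives

$$2\theta-\Lambda(\theta)\le2\theta+\tfrac12\log(1-2\theta)-\theta^2\int_0^1(f-1)^2.$$

The function $2\theta+\frac12\log(1-2\theta)$ has its unique maximum $(1-\log2)/2$ at $\theta=1/4$. This gives the upper bound on $\rho(f)$ and the case of equality.

When $f\equiv1$, we have $U_m\sim\chi^2_{(m-1)p}$. The bound $P(\chi_k^2>2k)\le(2/e)^{k/2}$, summed over $m\ge3$, proves (4). If $h_p$ is the $\chi_p^2$ density, then

$$P(\chi_p^2>2p)=h_p(2p)\int_0^\infty\Big(1+\frac s{2p}\Big)^{p/2-1}\exp(-s/2)\,ds.$$

The integral tends to 4 by dominated convergence. Stirling's formula gives $h_p(2p)\sim(2/e)^{p/2}/(4\sqrt{\pi p})$. ∎

**Proof of Theorem 3(a).** Define

$$\nu(y)=P(y<|\varepsilon_1|\le2y),\qquad h(y)=E\min(1,\varepsilon_1^2/y^2).$$

*Step 1: choice of scale.* We show that, for some constant $C_0$,

$$h(y)\le C_0\nu(y)\quad\text{along a sequence }y\to\infty. \tag{A.11}$$

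Write $\nu_j=\nu(2^j)$. Since $V$ is monotone and not slowly varying, $V(2^{j+1})/V(2^j)$ does not tend to 1. Also $V(2^{j+1})-V(2^j)\le4^{j+1}\nu_j$. Hence $0<V(2^j)\le C4^j\nu_j$ for infinitely many $j$.

For such a $j$, let $l\ge j$ maximize $2^l\nu_l$. A maximizer exists because $E|\varepsilon_1|<\infty$. Then $P(|\varepsilon_1|>2^l)=\sum_{i\ge l}\nu_i\le2\nu_l$, and

$$V(2^l)\le V(2^j)+\sum_{j\le i<l}4^{i+1}\nu_i\le(C+4)4^l\nu_l.$$

This proves (A.11) with $y=2^l$. The variance is infinite because A2 fails. Thus $y^2\nu(y)\ge V(y)/C_0\to\infty$ along this sequence.

*Step 2: an event of positive probability.* Choose an integer $K\ge2$ with $M_n\ge n/K$ for large $n$. Put $\delta=1/(300K^2)$ and $\gamma=\delta^2/(4C_0)$. Along the sequence (A.11), take $n=\lfloor\gamma/\nu(y)\rfloor$. Then $n\nu(y)\to\gamma$ and $n=o(y^2)$.

Some interval $\mathcal I$ of length at most $\delta y$, contained in $(y,2y]$ or $[-2y,-y)$, has probability at least $\delta\nu(y)/4$. For $1\le s\le n/2$ and $n/(2K)<q\le n/K$, consider the event

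$$\varepsilon_s\in\mathcal I,\qquad\varepsilon_{s+q}\in\mathcal I,\qquad\sum_{t\ne s,s+q}\varepsilon_t^2\le\delta^2y^2.$$

By Markov's inequality applied to $\sum_t\min(1,\varepsilon_t^2/y^2)$, the last condition fails with probability at most $nh(y)/\delta^2\le1/4+o(1)$. The events are disjoint, and their number is asymptotic to $n^2/(4K)$. Their union therefore has probability at least $\delta^2\gamma^2/(128K)$ for large $n$ in the sequence.

*Step 3: comparison of candidates.* On one of these events, let $u$ agree with $\varepsilon$ at $s$ and $s+q$ and vanish elsewhere. Then $\|u\|\le3y$. Since $\|\mu\|=O(n^{1/2})=o(y)$, we also have $\|Y-u\|\le2\delta y$ eventually. The operator norm of $L_r-I$ is at most 3, so for every candidate $r$,

$$|Y'(L_r-I)Y-u'(L_r-I)u|\le48\delta y^2.$$

With $k=k_q(s)$, which satisfies $1\le k-1<2K$,

$$u'(L_q-I)u=\frac{(\varepsilon_s-\varepsilon_{s+q})^2}{k-1}-\frac{2\varepsilon_s\varepsilon_{s+q}}{(k-1)^2}\le\Big(\delta^2-\frac1{2K^2}\Big)y^2.$$

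For $r\le\delta n$, (A.3) gives $u'(L_r-I)u\ge-48\delta y^2$. Since $\delta^2+144\delta<1/(2K^2)$, we have $\mathrm{CV}(q)<\mathrm{CV}(r)$ for all $r\le\delta n$. Thus $\hat p>\delta n$ on the union of the events. The constants $\delta$ and $\gamma$ do not depend on $p$ or $\mu$. ∎

**Proof of Theorem 3(b).** Karamata's theorem (Feller 1971, sec. VIII.9) gives

$$V(y)\sim\frac\alpha{2-\alpha}\,y^2P(|\varepsilon_1|>y).$$

Hence (A.11) holds for all large $y$, and $\nu$ is regularly varying with index $-\alpha$. If $M_n\ge n/K$ along a subsequence, choose $y=y_n$ with $n\nu(y_n)\to\gamma$ along that subsequence. Steps 2 and 3 above then apply unchanged.

Now suppose that $M_n=o(n)$. In this proof, choose $b_n$ so that $nP(|\varepsilon_1|>b_n)\to1$, and put $\tilde\varepsilon=\varepsilon/b_n$. Then $b_n\log n=o(n)$. For a small $\beta>0$, to be chosen below, define

$$g_t=\tilde\varepsilon_t1(|\tilde\varepsilon_t|>\beta),\qquad\xi_t=\tilde\varepsilon_t1(|\tilde\varepsilon_t|\le\beta)-E\{\tilde\varepsilon_t1(|\tilde\varepsilon_t|\le\beta)\},\qquad w=g+\xi.$$

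For large $n$ we have $|\xi_t|\le2\beta$, $nE\xi_t^2\le C\beta^{2-\alpha}$, and $nP(g_t\ne0)\le2\beta^{-\alpha}$. Also $\|g\|_1=O_p(1)$.

The vectors $w$ and $\tilde\varepsilon$ differ by a constant vector, which $L_q$ annihilates. Therefore

$$n\mathrm{CV}(q)-b_n^2\|w\|^2=\Delta_q+2b_n\mu'L_qw+(b_n^2/n)\,qF_q, \tag{A.12}$$

where

$$F_q=(n/q)\,w'(L_q-I)w=\{2+o(1)\}\|w\|^2-\{1+o(1)\}\Phi_q(w),$$

uniformly in $q\le M_n$. For each fixed $q$, $F_q=O_p(1)$.

Fix $\delta>0$. We choose constants $H$, $\beta$, and $Q$, depending only on $\delta$ and the error law, so that each of the following events has probability at least $1-\delta$ for large $n$.

(i) *$\|\tilde\varepsilon\|\le H$, and at least three of the $|\tilde\varepsilon_t|$ exceed $1/H$.* Such an $H\ge1$ exists for two reasons. Karamata's theorem gives $\|\tilde\varepsilon\|=O_p(1)$, and the number of $|\tilde\varepsilon_t|$ exceeding $s$ is asymptotically Poisson with mean $s^{-\alpha}$.

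(ii) *Both $\|\xi\|$ and $\max_{q\ge Q}\Phi_q(\xi)^{1/2}$ are at most $1/(50H^3)$.* For small $\beta$, Lemma 1(a) gives $E\max_{q\ge Q}\Phi_q(\xi)\le C(\beta^{2-\alpha}+Q^{-1/20})$. It suffices to take $\beta<1/H$ small and $Q$ large.

(iii) *For each $q\ge Q$, at most one pair of nonzero entries of $g$ shares a $q$-stack.* By (A.2), this fails with probability at most $C\beta^{-4\alpha}\sum_{q\ge Q}q^{-2}$. It suffices to enlarge $Q$.

On the intersection of these events, $g$ has at least three entries exceeding $1/H$ in absolute value. For $Q\le q\le M_n$, (iii) gives

$$\Phi_q(g)\le\|g\|^2+\max_{s\ne t}(g_s^2+g_t^2)\le2\|g\|^2-H^{-2}.$$

Both $\|\cdot\|$ and $\Phi_q^{1/2}$ satisfy the triangle inequality. By (i) and (ii), for large $n$,

$$|F_q-2\|g\|^2+\Phi_q(g)|\le\frac1{4H^2},\qquad\text{and hence}\qquad F_q\ge\frac3{4H^2}. \tag{A.13}$$

The entries of $L_q\mu$ are bounded uniformly in $n$ and $q$. By (A.1) and a union bound, $\max_q|\mu'L_q\xi|=O_p(\log n)$. Also $\max_q|\mu'L_qg|=O_p(1)$. The middle term on the right of (A.12) is therefore $o_p(n)$, uniformly in $q$.

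The last term of (A.12) is positive for $q\ge Q$ on the events above, and it is $o_p(n)$ for each $q<Q$. By Lemma 2(b), expression (A.12) is thus at least $n\kappa/16-o_p(n)$ over all nonmultiples of $p$. At $q=p$ it is $o_p(n)$. As $\delta$ is arbitrary, the probability of selecting a nonmultiple tends to 0.

Among multiples of $p$, CV minimizes $qF_q$. Since $F_p=O_p(1)$, (A.13) shows that $\hat p=O_p(1)$.

Finally, suppose that $p\ge Q$. The probability that two nonzero entries of $g$ share a $p$-stack is at most $C\beta^{-2\alpha}/p$, which is below $\delta$ for large $p$. If no two do, then $\Phi_q(g)=\|g\|^2\ge3/H^2$ for every multiple $q$ of $p$. By (A.13), the ratio $F_q/\|g\|^2$ then lies between $11/12$ and $13/12$, so $qF_q>pF_p$ for $q\ge2p$. Thus $\limsup_nP(\hat p\ne p)\le4\delta$ once $p$ exceeds a constant that depends only on $\delta$ and the error law. ∎

**Proof of Theorem 4.** Write $p=p_n$. Since $p\to\infty$, the restriction $p+q\ge Q$ in Lemma 3(a) eventually holds for every $q$. Also $R_n(p)=\sigma_n^2d_p\ge p\sigma_n^2$. Hence

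$$\max_{q\le M_n}\frac{|G_n(q)-R_n(q)|}{R_n(q)+R_n(p)}=o_p(1). \tag{A.14}$$

The $p$-stack containing $t$ has at least $m\{k_{mp}(t)-1\}+1$ members. This gives $d_{mp}\ge md_p$, and so $R_n(mp)\ge2R_n(p)$ for $m\ge2$.

By (A.14), with probability tending to 1, $p$ beats all candidates with $R_n(q)\ge(1+c)R_n(p)$, for any fixed $c>0$. This proves the first two assertions. Likewise, $p$ loses to any candidate with $R_n(q)\le(1-c)R_n(p)$, which proves the third. ∎

**Proof of Theorem 5.** Adding a constant to the data does not change $\tilde p$, so assume that $\int_0^1\psi=0$. Let $\psi$ also denote the vector with entries $\psi(t/n)$.

The sum of $(q/n)\psi(t/n)$ over a $q$-stack is a Riemann sum with mesh $q/n$, apart from two end intervals. By bounded variation it is $O(q/n)$, uniformly in the stack and in $q$. Hence $\|P_q\psi\|^2\le Cq^2/n\le Cq$. With $w=\psi+\varepsilon$, Lemma 3(c) gives

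$$K_n=\max_{q\le n/2}\|P_qw\|^2/q=O_p(\sigma_n^2)=o_p(\lambda_n).$$

Put $v_q=(I-P_q)\mu$. The criterion at $q$ minus the criterion at $p$ is at least

$$\|v_q\|^2+2v_q'w-K_nq+\lambda_n(q-p). \tag{A.15}$$

If $q\ge2p$ is a multiple of $p$, then $v_q=0$, and (A.15) is at least $q(\lambda_n/2-K_n)$.

If $q$ is not a multiple of $p$, then

$$2|v_q'w|=2|\mu'(P_pw-P_qw)|\le C(nK_nq)^{1/2}\le n\kappa/32+CK_nq,$$

where $C$ depends on $\mu$. By Lemma 2(b), (A.15) is then at least $n\kappa/32-\lambda_np+q(\lambda_n-CK_n)$.

With probability tending to 1, both lower bounds are positive for all the relevant $q$ simultaneously. ∎
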